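# Sharp Individual Convergence Exponents for Heterogeneous Gradient Learning in Stochastic Routing Games

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how close one population stays to its best response when the populations of a stochastic routing game use different learning rates $\theta_m t^{-\alpha_m}$, $\alpha_m\in(0,1)$. The gap of a population is the decrease in potential that it could achieve on its own. Our main lower bound applies to every learning rule that observes only its own noisy losses. If the other populations run projected gradient descent with exponent $\beta\in[1/2,1)$, there are routing games, depending on the horizon $T$, in which the expected gap is $\Omega(T^{-(2-\beta)/3})$ at time $T$, and others in which it is $\Omega(T^{-(3-\beta)/5})$ on average. Suitably tuned projected gradient descent attains each bound, the first up to a logarithm.**

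**When all populations use projected gradient descent, we also determine the worst-case exponents of each population, for the last iterate and for the average. Finally, for general convex potentials, we give a fixed $C^2$ example in the plane on which unequal exponents make the strategies oscillate forever, without noise.**

## I. INTRODUCTION

In a routing game, populations of drivers or packets share a congested network, and the equilibria are the minimizers of a convex potential. Populations which do not coordinate will generally learn at different speeds. Krichene, Krichene, Dong and Bayen [1] modeled this by stochastic mirror descent with rates $\theta_m t^{-\alpha_m}$. They proved that the expected potential is within $\mathcal O(T^{-\min(\alpha_{\min},1-\alpha_{\max})}\ln T)$ of its minimum at time $T$.

A slow population necessarily delays the convergence of the potential. It is less clear whether it prevents *another* population from responding well to the current traffic. The bound of [1] gives every population the same guarantee, which becomes void as $\alpha_{\max}\to1$. We ask how far this guarantee can be improved for one population, by a better analysis, a better learning rate, or a different algorithm.

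For a common learning rate, the last iterate has been studied by Shamir and Zhang [2], Harvey et al. [3] and Liu and Zhou [4]. For two time scales, Hong et al. [5] and Sarkar and Aggarwal [6] bound the tracking error of a fast variable whose problem is strongly convex or contractive. Lin et al. [7] bound the gap of a merely concave fast player in a minimax problem, by freezing the slow player over blocks of time. The closest work concerns a single learner facing an exogenous drift. Besbes et al. [8] obtain the minimax average dynamic regret $(V/T)^{1/3}$ under a variation budget $V$. Jia et al. [9] obtain $T^{-2/5}$, up to logarithms, for bandits whose rewards have a Lipschitz time derivative. In our setting the drift is produced by other learners, reacts to the population's own play, and is not assumed to be regular.

We construct routing games in which two slow gradient learners, with exponent $\beta\ge1/2$, present a third population with a sequence of hidden bits. No rule based on that population's noisy losses can then beat the exponent $(2-\beta)/3$ for the last iterate, or $(3-\beta)/5$ for the average. We prove matching upper bounds for projected gradient descent, without smoothness or strong convexity. For $\beta>1/2$, the usual choice $\alpha_m=1/2$ is therefore suboptimal, and the last iterate is polynomially harder than the average. The choice $\alpha_m=2/5$ guarantees an average gap $\mathcal O(T^{-2/5})$ against all gradient learners with exponents in $[2/5,1)$.

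Section II defines the model. Section III constructs the games, and Section IV derives the lower bounds. Section V proves the upper bounds, and Section VI gives the oscillating example.

## II. THE LEARNING MODEL AND THE INDIVIDUAL GAP

### A. Routing games

Each population $m\in\mathcal M$ distributes its mass over a prescribed set of paths, by choosing $x_m$ in a simplex $\mathcal X_m$. Each edge $e$ has a continuous, nonnegative, nondecreasing cost $c_e$. The loss of a path is the sum of the costs of its edges. The loss vector $\ell(x)$ is the gradient of the convex potential $f(x)=\sum_e\int_0^{\phi_e(x)}c_e$, where $\phi_e(x)$ is the flow on $e$.

As in [1], the upper bounds hold for any continuous convex $f$ on a product $\mathcal X=\times_m\mathcal X_m$ of compact convex sets. We call $\zeta$ a *subgradient at* $v\in\mathcal X$ if $f(x)\ge f(v)+\langle\zeta,x-v\rangle$ for all $x\in\mathcal X$. The norm $\|\cdot\|$ is Euclidean, and $\asymp$ denotes equality up to positive constant factors.

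### B. Learning model

Let $\mathcal F_t$ be the history through round $t$. Population $m$ observes block $m$ of a vector $\hat\ell^{(t)}$ such that $\mathbb E[\hat\ell^{(t)}|\mathcal F_{t-1}]$ is a subgradient at $x^{(t)}$. It then updates

$$x_m^{(t+1)}=\arg\min_{x_m\in\mathcal X_m}\ \langle\hat\ell_m^{(t)},x_m\rangle+\frac{D_{\psi_m}(x_m,x_m^{(t)})}{\eta^m_t},\qquad \eta^m_t=\theta_mt^{-\alpha_m}.\tag{1}$$

Here $\theta_m>0$, $\alpha_m\in(0,1)$, and $D_{\psi_m}$ is the Bregman divergence of a differentiable $\mu_m$-strongly convex function. We call the population *Euclidean* if $\psi_m=\frac12\|\cdot\|^2$, in which case (1) is projected gradient descent.

The update depends only on $\pi\hat\ell^{(t)}$, where $\pi$ is the orthogonal projection onto the directions parallel to $\mathcal X$. In a routing game, $\pi$ subtracts from each population's loss vector the mean of its entries.

*Assumption 1:* Each $\mathcal X_m$ has diameter at most $R$, and $\mathbb E\|\pi\hat\ell^{(t)}\|^2\le G^2$ for all $t$, where $R,G>0$.

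We use the standard one-step inequality [1, eq. (11)]: for all $v_m\in\mathcal X_m$,

$$\langle\hat\ell_m^{(t)},x_m^{(t)}-v_m\rangle\le\frac{D_{\psi_m}(v_m,x_m^{(t)})-D_{\psi_m}(v_m,x_m^{(t+1)})}{\eta_t^m}+\frac{\eta^m_t}{2\mu_m}\|(\pi\hat\ell^{(t)})_m\|^2.\tag{2}$$

### C. The individual gap

Define

$$\Delta_m(x)=f(x)-\min_{x_m'\in\mathcal X_m}f(x_m',x_{-m}),\qquad\bar\Delta_m(T)=\frac1T\sum_{t=1}^T\mathbb E\,\Delta_m(x^{(t)}).$$

In a routing game, $\Delta_m(x)=0$ exactly when population $m$ uses only its shortest paths. Since $\Delta_m\le f-\min f$, the bound of [1] applies to $\Delta_m$. For Euclidean populations, the true exponents will be

$$\rho_m=\min\Big(\alpha_{\min},\,1-\frac{\alpha_m+\alpha_{\max}}2\Big),\qquad\bar\rho_m=\min\Big(\alpha_{\min},\,1-\frac{2\alpha_m+\alpha_{\max}}3\Big),$$

for the last iterate and for the average, respectively.

## III. A FAMILY OF ROUTING GAMES

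There are three populations of unit mass. The *clock* slowly loads two groups of edges, whose costs rise in staggered steps. The *relay* moves to whichever group is currently cheaper. The *learner*, population 1, must follow the relay. The clock and the relay are Euclidean with rate $\eta_t=t^{-\beta}$, $\beta\in(0,1)$. They start from uniform distributions and observe exact losses.

### A. The network

Fix integers $T$, $h\ge16$ and $n\ge1$ with $8nh\le T$, and bits $\sigma\in\{0,1\}^n$. Set

$$\delta=\frac{(1-\beta)T^{\beta-1}}8,\qquad\lambda=\frac{\delta\eta_T}2,\qquad L=\Big\lceil\frac2{h\lambda}\Big\rceil,\qquad\epsilon_0=\frac{\delta}{4nL}\asymp\frac{hT^{\beta-2}}{n},$$

and let $0<\epsilon\le\epsilon_0$. Let $t_k=T-4h(n-k)$ for $0\le k\le n$, so that $t_0-h\ge T/4$. Define $a_t=b_t=0$ for $t\le t_0$, and

$$a_t=\frac{k-\sigma_k}n,\qquad b_t=\frac{k-1+\sigma_k}n\qquad\text{for }t_{k-1}<t\le t_k.$$

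The nominal trajectory of the clock is

$$\bar y_1=\tfrac12,\qquad\bar y_{t+1}=\bar y_t+\tfrac12\delta\eta_t(3-a_t-b_t).$$

It does not depend on $\sigma$, and its increments are at least $\lambda$. Let $A$ and $B$ be the piecewise linear functions with $A(\bar y_t)=a_t$ and $B(\bar y_t)=b_t$ for $t\le T$, extended by constants. Both are continuous and nondecreasing, with values in $[0,1]$.

Edges $e_1,\dots,e_L$ have cost $\delta A(\cdot)/L$, and edges $e_1',\dots,e_L'$ have cost $\delta B(\cdot)/L$. Edges $e_0$ and $e'_0$ have cost $u\mapsto\epsilon u$. The paths are as follows.

- The clock has one path through all of $e_1,\dots,e_L,e_1',\dots,e_L'$, with mass $y$, and a private path of constant cost $3\delta$.
- For each $1\le i\le L$, the relay has $nL$ paths through $\{e_0,e_i\}$ and $nL$ paths through $\{e_0',e_i'\}$. Its total mass on paths of the first kind is $z$.
- The learner has a path through $e_0'$, with mass $q$, and a path through $e_0$.

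The edges of each path are joined to each other, and to the origin and destination, by private edges of zero cost.

By symmetry, the relay remains uniform within each kind of path. The flows on $e_i$ and $e_i'$, $i\ge1$, are therefore $y_t+z_t/L$ and $y_t+(1-z_t)/L$. Write $A_t$ and $B_t$ for the values of $A$ and $B$ at these respective flows. For $t\le T$, update (1) reads

$$y_{t+1}=y_t+\tfrac12\delta\eta_t(3-A_t-B_t),\tag{3}$$

$$z_{t+1}=\Pi_{[0,1]}\big(z_t-\tfrac12nL^2\eta_td_t\big),\qquad d_t=\tfrac\delta L(A_t-B_t)+2\epsilon(z_t-q_t),\tag{4}$$

where $\Pi$ denotes projection. No projection is needed in (3), since $\frac32\delta\sum_{t\le T}\eta_t<\frac12$.

The learner's two losses are $\epsilon(1\pm(z-q))$. The edges $e_0,e_0'$ contribute $\epsilon(1+(q-z)^2)$ to the potential, so

$$\Delta_1(x^{(t)})=\epsilon(q_t-z_t)^2.\tag{5}$$

### B. A fundamental property

The relay displays the bits one at a time, whatever the learner does. The proof is in the Appendix.

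*Proposition 1:* Let $J_k=\{t:t_{k-1}+2h<t\le t_{k-1}+3h\}$. For every fixed sequence $(q_t)$ in $[0,1]$:

(i) $z_t=\sigma_k$ for $t\in J_k$, and $z_T=\sigma_n$.

(ii) For $t\le t_{k-1}-h$, $z_t$ does not depend on $\sigma_k$.

(iii) All path losses lie in $[0,1]$, and $\|\pi\ell(x^{(t)})\|\le1$ for all $t$.

The network has size polynomial in $T$. By (iii), Assumption 1 nevertheless holds with absolute constants: $R=\sqrt2$ and $G^2=3$ suffice throughout the next section.

## IV. LOWER BOUNDS

### A. Arbitrary learning rules

A *learning rule* chooses $q_t$ as a measurable, possibly randomized, function of the learner's past observations. It may know every parameter of the game except $\sigma$.

*Theorem 1:* Let $\beta\in[1/2,1)$, and suppose that the learner observes its two losses with independent standard Gaussian errors. There is $c=c(\beta)>0$ such that, for all large $T$ and every learning rule, the family of Section III contains games with, respectively,

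$$\mathbb E\,\Delta_1(x^{(T)})\ge c\,T^{-(2-\beta)/3}\qquad\text{and}\qquad\bar\Delta_1(T)\ge c\,T^{-(3-\beta)/5}.$$

*Proof:* We use Assouad's method [10] over blocks of time, in the manner of [8], [9]. Take $\epsilon=\min(\epsilon_0,(10h)^{-1/2})$. Fix $k$, all bits other than $\sigma_k$, and $t\le t_k$. Let $\mathbb P_i$ be the joint law of the learner's random seed and its observations before round $t$, when $\sigma_k=i$.

The seed and the past observations determine the learner's past actions. These actions and $\sigma$ determine the state of the relay. By Proposition 1(ii), the conditional laws of the observation in round $u$ thus agree under $\mathbb P_0$ and $\mathbb P_1$ for $u\le t_{k-1}-h$. At most $5h$ rounds remain. In each of them, the conditional laws are Gaussians with identity covariance whose means differ by at most $\sqrt2\epsilon$.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le5h\epsilon^2\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. Hence $\mathbb P_0(q_t\ge\frac12)+\mathbb P_1(q_t<\frac12)\ge\frac12$, and

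$$\mathbb E_0\,q_t^2+\mathbb E_1(1-q_t)^2\ge\tfrac18.\tag{6}$$

Now draw $\sigma$ uniformly. By (5), (6) and Proposition 1(i), the expected gap is at least $\epsilon/16$ at time $T$, and at each of the $nh$ times in $\bigcup_kJ_k$. Therefore

$$\max_\sigma\mathbb E\,\Delta_1(x^{(T)})\ge\frac\epsilon{16},\qquad\max_\sigma\bar\Delta_1(T)\ge\frac{nh}{T}\cdot\frac\epsilon{16}.\tag{7}$$

For the first claim, take $n=1$ and $h=\lfloor T^{2(2-\beta)/3}/8\rfloor$. Then $\epsilon_0\asymp h^{-1/2}\asymp T^{-(2-\beta)/3}$.

For the second, take $h=\lfloor T^{2(3-\beta)/5}/8\rfloor$ and $n=\lfloor T/(8h)\rfloor$. Then $nh\asymp T$ and $\epsilon_0\asymp h^2T^{\beta-3}\asymp h^{-1/2}\asymp T^{-(3-\beta)/5}$. In both cases $8h\le T$, because $\beta\ge1/2$. ■

### B. Mirror descent with a given learning rate

A learner with a small learning rate lags behind the relay, even without noise.

*Theorem 2:* Let $0<\alpha\le\beta<1$. Suppose that the learner observes exact losses and follows (1) with $\eta^1_t=\theta t^{-\alpha}$ and any $\mu$-strongly convex $\psi_1$. There is $c=c(\beta,\theta,\mu)>0$ such that, for all large $T$, the family contains games with, respectively,

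$$\Delta_1(x^{(T)})\ge c\,T^{-1+(\alpha+\beta)/2}\qquad\text{and}\qquad\bar\Delta_1(T)\ge c\,T^{-1+(2\alpha+\beta)/3}.$$

*Proof:* The optimality condition of (1) and strong convexity give $|q_{t+1}-q_t|\le\epsilon\eta^1_t/\mu$. For $t\ge T/4$, this is at most $4\theta\epsilon T^{-\alpha}/\mu$. Take $\epsilon=\min(\epsilon_0,\mu T^\alpha/(80\theta h))$.

Consider two games which differ only in $\sigma_k$. By Proposition 1(ii) and induction, the learner's plays agree up to time $t_{k-1}-h$. In the next $5h$ rounds it moves by at most $\frac14$ in each game. Its two plays at a time $t\le t_k$ therefore differ by at most $\frac12$. This implies (6), and hence (7).

With $n=1$ and $h=\lfloor T^{1-(\beta-\alpha)/2}/8\rfloor$, both terms defining $\epsilon$ are of order $T^{-1+(\alpha+\beta)/2}$. With $h=\lfloor T^{1-(\beta-\alpha)/3}/8\rfloor$ and $n=\lfloor T/(8h)\rfloor$, both are of order $T^{-1+(2\alpha+\beta)/3}$. ■

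### C. The effect of the fastest population

The term $\alpha_{\min}$ in $\rho_m$ and $\bar\rho_m$ is also necessary.

*Proposition 2:* Two unit populations share two parallel links. One is Euclidean with rate $t^{-a}$, $a\in(0,1)$, and observes its losses with independent standard Gaussian errors. The other follows any rule, with independent errors. For each $T\ge2$, there are costs with values in $[0,1]$ such that both populations satisfy $\mathbb E\,\Delta_m(x^{(t)})\ge cT^{-a}$ for $2\le t\le T$. The constant $c>0$ is absolute.

*Proof:* Give both links the cost $\min(1,(u-1)_+/\kappa)$, with $\kappa=T^{-a}/8$. Let the Euclidean population put mass $z$ on the first link, and the other put mass $q$ on the second. Both gaps equal $f$, and $f\ge|q-z|-\kappa$.

Given $\mathcal F_{t-1}$ and $q_{t+1}$, we have $z_{t+1}=\Pi_{[0,1]}(z_t+t^{-a}\xi)$, where $\xi$ is Gaussian with variance $\frac12$ and mean in $[-\frac12,\frac12]$. By symmetry, assume $z_t\le\frac12$. The events $\{\xi\le0\}$ and $\{\xi\ge\frac12\}$ have probability bounded below. They imply $z_{t+1}\le z_t$ and $z_{t+1}\ge z_t+t^{-a}/2$, respectively. On one of them, $|q_{t+1}-z_{t+1}|\ge t^{-a}/4\ge2\kappa$. ■

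## V. MATCHING UPPER BOUNDS

In this section Assumption 1 holds, and all populations are Euclidean unless stated otherwise. Fix $m$, and write $\alpha=\alpha_m$ and $\beta=\alpha_{\max}$. Implied constants depend only on $R$, $G$ and $(\theta_j)_{j\in\mathcal M}$, and not on the dimension.

### A. A proximal reference trajectory

Define the dual pair of norms

$$\|x\|_t^2=\sum_j\frac{\|x_j\|^2}{\eta_t^j},\qquad\|g\|_{t,*}^2=\sum_j\eta_t^j\|g_j\|^2.$$

Both $\|x\|_t^2/t$ and $\|g\|_{t,*}^2$ are nonincreasing in $t$. Let $\nu_t=G^2\max_j\eta^j_t\asymp t^{-\alpha_{\min}}$. By (2), every $\mathcal F_{t-1}$-measurable $v\in\mathcal X$ satisfies

$$\mathbb E\|x^{(t+1)}-v\|_t^2\le\mathbb E\|x^{(t)}-v\|_t^2-2\,\mathbb E[f(x^{(t)})-f(v)]+\nu_t.\tag{8}$$

Let $\zeta$ be a subgradient at $v$. Applying its defining inequality to the points $(x_m',x_{-m})$ gives

$$\Delta_m(x)\le f(x)-f(v)-\langle\zeta,x-v\rangle+R\|\zeta_m\|.\tag{9}$$

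We take $(v,\zeta)$ from a noiseless trajectory. The *reference started at time $s$* is defined by $p^{s-1}=x^{(s)}$ and, for $t\ge s$,

$$p^t=\arg\min_{p\in\mathcal X}\ f(p)+\tfrac12\|p-p^{t-1}\|_t^2,\qquad g^t_j=\frac{p_j^{t-1}-p_j^t}{\eta^j_t}.$$

The whole reference is $\mathcal F_{s-1}$-measurable, and $g^t$ is a subgradient at $p^t$. Set

$$\mathcal E_t=\|g^t\|_{t,*}^2,\qquad H_t=f(x^{(t)})-f(p^t)-\langle g^t,x^{(t)}-p^t\rangle\ge0.$$

*Lemma 1:* Let $t\ge s$.

(i) For integers $k,h\ge1$ and $\eta=\eta^m_{t+k+h}$,
$$\sum_{u=t}^{t+k-1}\|g^u_m\|\le\frac{kR}{h\eta}+\sqrt{\frac{kh\,\mathcal E_t}{\eta}}.$$

(ii) If $\zeta$ is a subgradient at $v$, then
$$\mathcal E_t\le\frac{t^2}{s^2}\Big(\|\zeta\|_{t,*}^2+\frac{\|x^{(s)}-v\|_s^2}{(t-s+1)^2}\Big).$$
In particular, taking a minimizer $v$ and $\zeta=0$ gives $\mathcal E_t=\mathcal O(s^\beta/(t-s+1)^2)$ for $t\le2s$.

(iii) $\mathbb E\|x^{(t+1)}-p^t\|_t^2+2\sum_{u=s}^t\mathbb EH_u\le\frac ts(t-s+1)\nu_s$.

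The proof is in the Appendix. Part (ii) is a discrete, variable-metric form of Brezis's regularization estimate [11]. Part (i) uses the fact that the velocity of the reference has half a derivative in time, a type of regularity known for evolution variational inequalities [12].

### B. The average gap

*Theorem 3:* If all populations are Euclidean, then $\bar\Delta_m(T)=\mathcal O(T^{-\bar\rho_m})$. If population $m$ instead uses any strongly convex $\psi_m$ with bounded gradient, and the others are Euclidean, then $\bar\Delta_m(T)=\mathcal O(T^{-\bar\rho_m}\ln T)$, with a constant that also depends on $\psi_m$.

*Proof:* Since $\bar\rho_m\le\frac12$, it suffices to bound the sum of the gaps over $T\le t<2T$, and then add over dyadic intervals. Let $Q=T^{(\beta-\alpha)/3}$. By (9), $\Delta_m(x^{(t)})\le H_t+R\|g^t_m\|$.

In the Euclidean case, start the reference at $\lceil T/2\rceil$. Lemma 1(iii) gives $\sum_{t=T}^{2T-1}\mathbb EH_t=\mathcal O(T^{1-\alpha_{\min}})$, and Lemma 1(ii) gives $\mathcal E_T=\mathcal O(T^{\beta-2})$. Lemma 1(i), with $k=T$ and $h=\lceil T/Q\rceil$, then yields

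$$\sum_{t=T}^{2T-1}\|g_m^t\|=\mathcal O\Big(QT^\alpha+\sqrt{T^{\alpha+\beta}/Q}\Big)=\mathcal O\big(T^{(2\alpha+\beta)/3}\big).$$

This proves the first claim.

For the second, start the reference at $T$, and let $V_t(p,x)=\sum_j2D_{\psi_j}(p_j,x_j)/\eta_t^j$. Since $D_{\psi_m}$ is Lipschitz in its first argument, and $|\langle g_m^t,x_m^{(t)}-p_m^t\rangle|\le R\|g_m^t\|$, expanding the squares in the other blocks gives

$$V_t(p^t,x^{(t)})\le V_t(p^{t-1},x^{(t)})+2\langle g^t,x^{(t)}-p^t\rangle+\mathcal O(\|g_m^t\|).$$

Combining this with (2) at $v=p^t$, we obtain

$$\mathbb EV_t(p^t,x^{(t+1)})\le\mathbb EV_t(p^{t-1},x^{(t)})-2\,\mathbb EH_t+\mathcal O(\nu_t+\mathbb E\|g^t_m\|).$$

Divide by $t$ and sum over $T\le t<2T$. As $V_t/t$ is nonincreasing and $p^{T-1}=x^{(T)}$, this gives $\sum\mathbb EH_t=\mathcal O(T\nu_T+\sum\mathbb E\|g_m^t\|)$.

Each of the first $\lceil Q\rceil$ terms $\|g_m^t\|$ is at most $R/\eta_t^m=\mathcal O(T^\alpha)$. Cover the remaining times by $\mathcal O(\ln T)$ intervals $[T+k,T+2k)$ with $Q\le k\le T$. For each, $\mathcal E_{T+k}=\mathcal O(T^\beta/k^2)$, so Lemma 1(i) with $h=\lceil k/Q\rceil$ bounds its contribution by $\mathcal O(QT^\alpha)$. ■

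### C. The last iterate

*Theorem 4:* If all populations are Euclidean, then for $T\ge4$,

$$\mathbb E\,\Delta_m(x^{(T)})=\mathcal O\big(T^{-\rho_m}+T^{-\alpha_{\min}}\ln T\big).$$

*Proof:* We first find a point near the trajectory with a small subgradient, by restarting the reference closer and closer to $T$. Let $\nu=\nu_{\lceil T/2\rceil}$. Let $N$ and $n$ be the largest powers of two not exceeding $T/4$ and $\min(T/4,T^{2-\alpha_{\min}-\beta})$, respectively. Then

$$\nu/n\asymp T^{\beta-2}+T^{-1-\alpha_{\min}}.\tag{10}$$

For $k=N,N/2,\dots,n$, start a reference at time $T-2k$. Let $v^k$, $\zeta^k$ and $\Gamma_k$ be its values of $p^t$, $g^t$ and $\mathbb E\mathcal E_t$ at $t=T-k-1$. Lemma 1(iii) gives

$$\mathbb E\|x^{(T-k)}-v^k\|_{T-k}^2\le4k\nu.\tag{11}$$

Lemma 1(ii) gives $\Gamma_N=\mathcal O(T^{\beta-2})$. For $k<N$, applying it with $(v^{2k},\zeta^{2k})$ gives

$$\Gamma_k\le\Big(\frac{T-k}{T-2k}\Big)^2\Big(\Gamma_{2k}+\frac{8\nu}k\Big).$$

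The product of the prefactors telescopes, and is at most 4. Hence $\Gamma_n\le4\Gamma_N+64\nu/n=\mathcal O(\nu/n)$.

We now bound the terms of (9), with $v=v^n$ and $\zeta=\zeta^n$. Let $s=T-n$. Dividing (8) by the time index and summing, we have, for $s\le r\le t\le T$ and $\mathcal F_{r-1}$-measurable $w\in\mathcal X$,

$$\frac{\mathbb E\|x^{(t+1)}-w\|_{t+1}^2}{t+1}+\sum_{u=r}^t\frac{2\,\mathbb E[f(x^{(u)})-f(w)]-\nu}{u}\le\frac{\mathbb E\|x^{(r)}-w\|_r^2}r.\tag{12}$$

Let $d^2=\max_{s\le u\le T}\mathbb E\|x^{(u)}-v\|_u^2$. By Cauchy–Schwarz, $\mathbb E|\langle\zeta,x^{(u)}-v\rangle|\le d\sqrt{\Gamma_n}$, so $\mathbb E[f(x^{(u)})-f(v)]\ge-d\sqrt{\Gamma_n}$. Then (11) and (12), with $r=s$ and $w=v$, give $d^2=\mathcal O(n\nu+d\sqrt{n\nu})$. Thus $d=\mathcal O(\sqrt{n\nu})$, and

$$\mathbb E|\langle\zeta,x^{(T)}-v\rangle|=\mathcal O(\nu).$$

Next we use a weighted form of the suffix averages of Shamir and Zhang [2]. Let

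$$W_r=\sum_{u=r}^T\frac1u,\qquad S_r=\frac1{W_r}\sum_{u=r}^T\frac{\mathbb Ef(x^{(u)})}u.$$

By (11) and (12), $S_s\le\mathbb Ef(v)+\mathcal O(\nu)$. Taking $w=x^{(r)}$ in (12) gives $S_r\le\mathbb Ef(x^{(r)})+\nu/2$. Therefore, for $s\le r<T$,

$$S_{r+1}\le S_r+\frac{\nu}{2rW_{r+1}}\le S_r+\frac\nu{T-r}.$$

It follows that $\mathbb E[f(x^{(T)})-f(v)]=S_T-\mathbb Ef(v)\le\mathcal O(\nu\ln T)$.

Finally, by (10),

$$\mathbb E\|\zeta_m\|\le\sqrt{\Gamma_n/\eta_T^m}=\mathcal O\big(T^{-1+(\alpha+\beta)/2}+T^{-(1-\alpha+\alpha_{\min})/2}\big).$$

This is $\mathcal O(T^{-\rho_m})$, because $1-\alpha$ and $\alpha_{\min}$ are both at least $\rho_m$. Substituting the three bounds in (9) completes the proof. ■

### D. Optimal exponents

*Corollary 1:* Consider routing games with at most four populations which satisfy Assumption 1 with $R=\sqrt2$ and $G^2=3$, and take all $\theta_j=1$.

(i) For Euclidean populations with prescribed $\alpha_{\min}\le\alpha_m\le\alpha_{\max}$, the worst-case average gap is $\Theta(T^{-\bar\rho_m})$. The worst-case expected gap at time $T$ is of order $T^{-\rho_m}$, up to a factor $\ln T$.

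(ii) Suppose that the other populations are Euclidean with exponents in $[1/2,\beta]$, where $\beta<1$. Over all learning rules of population $m$, the minimax average gap is $\Theta(T^{-(3-\beta)/5})$. The minimax expected gap at time $T$ is of order $T^{-(2-\beta)/3}$, up to a factor $\ln T$.

*Proof:* The upper bounds follow from Theorems 3 and 4. For (ii), take $\alpha_m=(3-\beta)/5$ and $\alpha_m=(2-\beta)/3$, respectively. The lower bounds in (i) follow from Theorem 2 and Proposition 2, after adding an isolated population with a single path to carry any unused exponent. The lower bounds in (ii) are Theorem 1. ■

As $\beta\to1$, the exponents for one population tend to the following values.

| | Last iterate | Average |
|---|---|---|
| Guarantee from [1] | $0$ | $0$ |
| Gradient descent with $\alpha_m=1/2$ | $1/4$ | $1/3$ |
| Best learning rule | $1/3$ | $2/5$ |

## VI. A FIXED SMOOTH EXAMPLE

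The games of Section III depend on the horizon. In the general convex setting, a single smooth potential nearly attains the average bound of Theorem 2 at all large times. The same family shows that convergence to the set of minimizers, as proved in [1], cannot be improved to convergence to a point. Bolte and Pauwels [13] give smooth convex examples of non-convergence for other methods.

*Theorem 5:* Let $0<\alpha<\beta<1$. Two Euclidean players control $q\in[-1,1]$ and $y\in[0,1]$. They use exact gradients and rates $t^{-\alpha}$ and $t^{-\beta}$, respectively, and start from $(0,1)$.

(i) For each $0<\gamma<(\beta-\alpha)/3$, there is a convex $C^2$ potential for which $q_t-\sin\varphi_t\to0$, where $\varphi_{t+1}-\varphi_t\asymp t^{\gamma-1}$. Thus $q_t$ oscillates on the order of $T^\gamma$ times by time $T$.

(ii) For each $\omega>0$, there is a convex $C^2$ potential for which $\bar\Delta_1(T)\ge cT^{-1+(2\alpha+\beta)/3-2\omega}$ for some $c>0$ and all large $T$.

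*Proof:* Given $\gamma,\omega>0$, let $p=2+(1-\beta)/\omega$ and $r=\gamma/\omega$. For a small $\kappa>0$, define

$$f(q,y)=\kappa y^p+\kappa^2F(q,y),\qquad F(q,y)=y^{p+2r}\big(q-\sin y^{-r}\big)^2,$$

with $F(q,0)=0$. Differentiation gives a constant $K$ such that

$$F_{qq}=2y^{p+2r},\qquad|F_y|,|F_{qy}|\le Ky^{p+r-1},\qquad|F_{yy}|\le Ky^{p-2}.$$

As $p>2$, $f$ is $C^2$. For small $\kappa$ we have $f_{yy}\ge\kappa y^{p-2}$, and the Hessian determinant is at least $(2\kappa^3-\kappa^4K^2)y^{2p+2r-2}\ge0$. So $f$ is convex.

For small $\kappa$ we also have $\kappa y^{p-1}\le f_y\le2p\kappa y^{p-1}\le y/2$. Hence $y_{t+1}\in[y_t/2,y_t]$ and $y_{t+1}^{2-p}-y_t^{2-p}\asymp t^{-\beta}$. This gives $y_t\asymp t^{-\omega}$ and $(y_t-y_{t+1})/y_t\asymp1/t$. The phase $\varphi_t=y_t^{-r}$ therefore satisfies $\varphi_{t+1}-\varphi_t\asymp t^{\gamma-1}$.

Let $w_t=q_t-\sin\varphi_t$. The first player follows $q_{t+1}=q_t-k_tw_t$, where

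$$k_t=2\kappa^2t^{-\alpha}y_t^{p+2r}\in(0,1),\qquad\frac{k_t}{\varphi_{t+1}-\varphi_t}\asymp t^{\beta-\alpha-3\gamma-2\omega}.$$

For (i), choose $\omega$ so that the last exponent is positive. Then $|w_{t+1}|\le(1-k_t)|w_t|+o(k_t)$ and $\sum k_t=\infty$, so $w_t\to0$.

For (ii), take $\gamma=(\beta-\alpha)/3$. The ratio now tends to zero, so $q_t$ moves by $o(1)$ while $\varphi_t$ advances by $2\pi$. On $[T/2,T]$, the increments of $\varphi_t$ are small and comparable to each other. In each period, $\sin\varphi_t\ge\frac34$ for a fixed fraction of the rounds, and $\sin\varphi_t\le-\frac34$ for a fixed fraction. On one of these two sets, $|w_t|\ge\frac12$. Since

$$\Delta_1(q_t,y_t)=\kappa^2y_t^{p+2r}w_t^2\asymp t^{-(1-\beta+2\gamma+2\omega)}w_t^2,$$

the claim follows. ■

## VII. CONCLUSION

We determined how far the guarantee of [1] can be improved for one population among gradient learners. A slow population does not pass its own rate on to the others, but it does impose a polynomial loss that no rule based on their own noisy losses can avoid. Against exponent $\beta\in[1/2,1)$, the optimal exponents are $(2-\beta)/3$ for the last iterate and $(3-\beta)/5$ on average.

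Three questions remain open. Our upper bounds require the other populations to be Euclidean, and we do not know the exact exponents under general Bregman divergences. The last-iterate bounds match only up to a logarithm. Finally, our routing games depend on the horizon, and we do not realize the potential of Section VI by a network, so a fixed routing game may admit faster asymptotic rates.

## APPENDIX

### A. Proof of Proposition 1

We first show that the clock follows its nominal trajectory. Let $w_t=y_t-\bar y_t$, and recall that $1/L\le h\lambda/2$. For $t\le t_0-h$, induction shows that the flows on $e_i,e_i'$, $i\ge1$, are at most $\bar y_{t_0}$. Thus $A_t=B_t=0$ and $w_{t+1}=0$.

For $t_0-h<t<T$ we have $\eta_t\le4\eta_T$, and

$$w_{t+1}-w_t=\tfrac12\delta\eta_t(a_t+b_t-A_t-B_t).$$

This increment has absolute value at most $8\lambda$. By monotonicity of $A$ and $B$, it is nonpositive if $w_t\ge0$, and nonnegative if $w_t\le-1/L$. By induction, $-1/L-8\lambda\le w_t\le8\lambda$. Since $h\ge16$,

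$$\text{the flows on }e_i,e_i'\ (i\ge1)\text{ are within }h\lambda\text{ of }\bar y_t\text{ for all }t\le T.\tag{13}$$

Let $K_k=[\bar y_{t_{k-1}+1},\bar y_{t_k}]$ for $1\le k<n$. Let $K_0=(-\infty,\bar y_{t_0}]$ and $K_n=[\bar y_{t_{n-1}+1},\infty)$. The functions $A$ and $B$ are constant on each $K_k$.

(i) Let $t_{k-1}+h<t\le t_k-h$, or $t_{n-1}+h<t\le T$ when $k=n$. By (13), both flows lie in $K_k$, so $A_t-B_t=(1-2\sigma_k)/n$. Hence

$$(1-2\sigma_k)d_t\ge4\epsilon_0-2\epsilon\ge2\epsilon_0.$$

By (4), each such round moves $z_t$ towards $\sigma_k$, before projection, by at least

$$nL^2\eta_T\epsilon_0=L\lambda/2\ge1/h.$$

After $h$ rounds, $z_t$ equals $\sigma_k$, and it stays there for the rest of this range.

(ii) For $t\le t_{k-1}-h$, (13) shows that both flows are at most $\bar y_{t_{k-1}}$. On that half-line, $A$ and $B$ do not depend on $\sigma_k$. The claim follows from (3) and (4) by induction.

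(iii) Every path loss is at most $3\delta<1$. At all times the two flows differ by at most $1/L$, which is less than the length of any $K_k$. They therefore lie in the convex hull of two consecutive sets $K_k,K_{k+1}$, where both $A$ and $B$ take values in $[(k-1)/n,(k+1)/n]$. Thus $|A_t-B_t|\le2/n$ and $|d_t|\le10\epsilon_0$. Adding the contributions of the clock, the relay and the learner,

$$\|\pi\ell(x^{(t)})\|^2\le\tfrac12(3\delta)^2+\tfrac12nL^2(10\epsilon_0)^2+\tfrac12(2\epsilon_0)^2\le8\delta^2<1.\qquad■$$

### B. Proof of Lemma 1

(i) Since $g^u$ is a subgradient at $p^u$, we have $f(p^{u-1})-f(p^u)\ge\mathcal E_u$. Fix $r\ge s$, and let all sums run over $r<u\le r+h$. Using the subgradient $g^r$ at $p^r$,

$$\sum\mathcal E_u\le f(p^r)-f(p^{r+h})\le\langle g^r,p^r-p^{r+h}\rangle=\sum\langle g^r,g^u\rangle_{u,*},$$

where $\langle\cdot,\cdot\rangle_{u,*}$ is the inner product of $\|\cdot\|_{u,*}$. As $\|g^r\|_{u,*}^2\le\mathcal E_r$, expanding squares gives

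$$\sum\|g^r-g^u\|_{u,*}^2\le\sum(\mathcal E_r-\mathcal E_u).$$

The case $h=1$ shows that $\mathcal E$ is nonincreasing. The right side is therefore at most $h(\mathcal E_r-\mathcal E_{r+h})$.

Now let $t\le r<t+k$ and $S=\sum\eta_u^m\ge h\eta$. We have

$$S\,g_m^r=(p^r_m-p_m^{r+h})+\sum\eta_u^m(g_m^r-g_m^u).$$

The first term has norm at most $R$. Applying Cauchy–Schwarz to the second,

$$\|g_m^r\|\le\frac R{h\eta}+\sqrt{\frac{\mathcal E_r-\mathcal E_{r+h}}\eta}.$$

Sum over $r$, apply Cauchy–Schwarz again, and use $\sum_{r=t}^{t+k-1}(\mathcal E_r-\mathcal E_{r+h})\le h\mathcal E_t$.

(ii) For every point $v$ and every $u\ge s$,

$$\|v-p^{u-1}\|_u^2=\|v-p^u\|_u^2+2\langle g^u,p^u-v\rangle+\mathcal E_u.\tag{14}$$

Let $k=t-s+1$, $d=\|v-p^t\|_t$ and $Z=\|\zeta\|_{t,*}$. For $s\le u\le t$,

$$\langle g^u,p^u-v\rangle\ge f(p^u)-f(v)\ge(t-u)\mathcal E_t-Zd.$$

Divide (14) by $u$ and sum over $s\le u\le t$. Since $\|\cdot\|_u^2/u$ is nonincreasing and $\sum_u(2(t-u)+1)=k^2$,

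$$\frac{\|v-x^{(s)}\|_s^2}s\ge\frac{d^2}t-\frac{2kZd}s+\frac{k^2\mathcal E_t}t\ge\frac{k^2\mathcal E_t}t-\frac{tk^2Z^2}{s^2}.$$

Rearranging, and using $t/s\le t^2/s^2$, gives the claim.

(iii) Combine (8) at $v=p^u$ with (14) at $v=x^{(u)}$:

$$\mathbb E\|x^{(u+1)}-p^u\|_u^2\le\mathbb E\|x^{(u)}-p^{u-1}\|_u^2-2\,\mathbb EH_u+\nu_u.$$

Divide by $u$, sum over $s\le u\le t$, and multiply by $t$. The claim follows from $p^{s-1}=x^{(s)}$, $H_u\ge0$ and $\nu_u\le\nu_s$. ■
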